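# Optimal Regret Bounds for Minimum-Variance Portfolios, and a Faster Rate under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much excess variance must an investor accept when the covariance matrix is known only to within $\varepsilon$ in operator norm? Fonseca (2026) proposed the bound $C_0\|w\|^2\varepsilon^2\operatorname{cond}(\Sigma)$ for the global minimum-variance portfolio (GMVP) $w$. We show that no absolute $C_0$ makes this bound true, and we find the exact optimal bound over all decision rules. If zero-cost positions have variance at least $\lambda$ per unit of squared length, it equals $\|w\|^2\lambda\varepsilon^2/(\lambda^2+\varepsilon^2)$ for $\varepsilon\le\lambda$, and $\|w\|^2\varepsilon/2$ otherwise. We also find the exact constant under arbitrary convex constraints and return terms, and an optimal bound for errors that are partly relative. For returns with $\kappa\in(2,4)$ moments, we then determine the minimax regret of the GMVP and of the long-only portfolio. Uniformly in dimension and conditioning, its exponent is $(2\kappa-4)/(3\kappa-4)$. An operator-norm or entrywise guarantee alone gives only $(\kappa-2)/\kappa$.

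**Keywords:** minimum-variance portfolio, covariance estimation, minimax regret, portfolio constraints, heavy tails

## 1 Introduction

An investor who minimises an estimated variance pays for the estimation error through *regret*, the excess true variance of the chosen portfolio. Statistical guarantees usually concern the error matrix $E=\widehat\Sigma-\Sigma$ instead. To connect the two, the main theorem of Fonseca (2026) expresses GMVP regret as a quadratic form in the weight error, linearises that error, and asserts that the plug-in portfolio satisfies

$$
\mathcal R\le C_0\,\|w\|^2\,\|E\|^2\operatorname{cond}(\Sigma) \tag{1}
$$

with an absolute constant $C_0$. That paper leaves constrained and mean–variance portfolios open. It also concludes that attention to the decision improves constants but not rates.

The identity and the linearisation are correct, but (1) is not. Multiplying both matrices by $c$ multiplies its left side by $c$ and its right side by $c^2$. Fixing the scale does not help, since plug-in regret is unbounded even when $\Sigma=I$ and $\|E\|<1$. We therefore ask for the best bound that any rule can achieve.

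**Contributions.**

1. **The exact optimal bound** (Theorem 4.2). We find the smallest possible coefficient of $\|w\|^2$ for every dimension and error level, both for the GMVP and under general convex constraints and return terms. Explicit ridge rules attain it, and it stays finite however ill-conditioned $\Sigma$ is. The plug-in rule is strictly worse.
2. **Optimality at every covariance matrix** (Proposition 5.1). For the GMVP, the ridge guarantee is within a factor of four of the local minimax regret.
3. **Partly relative errors** (Theorem 5.2). We give a bound, optimal up to an absolute constant, when the error has a relative part and an additive part measured in any seminorm.
4. **A faster rate under heavy tails** (Theorems 6.1 and 6.2). We prove matching upper and lower bounds, with no logarithmic gap, for the GMVP and the long-only portfolio. With three moments, the conditioning-free exponent improves from $1/3$ to $2/5$.

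**Organisation.** Section 2 reviews earlier work and Section 3 sets notation. Sections 4 and 5 contain the deterministic results, and Section 6 treats heavy tails. Sections 7 and 8 discuss the scope of the results and conclude.

## 2 Background and related work

### 2.1 Covariance estimation under weak moments

Abdalla and Zhivotovskiy (2026) and Oliveira and Rico (2024) obtain optimal dimension-free operator-norm bounds with at least four moments. Tikhomirov (2018) studies the sample covariance with fewer moments.

Our estimator combines known ideas:

- median-of-means without a variance (Bubeck et al., 2013) and its VC analysis (Depersin, 2020);
- Gaussian smoothing of directional estimates (Catoni, 2016; Minasyan and Zhivotovskiy, 2023);
- Maurey's sampling argument for quadratic forms (Oliveira, 2016).

Error bounds with a relative and an additive part already appear in that literature. Our concern is their optimal conversion into regret.

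### 2.2 Estimation error in portfolios

Fan et al. (2012) bound regret under a gross-exposure constraint by a multiple of the largest entry of $|E|$. Purely relative errors are governed by the Kantorovich inequality, applied to portfolios by Donoho and Ghorbani (2018). Up to constants, Theorem 5.2 contains bounds of both kinds as extreme cases.

The penalties we use are also familiar. Ridge terms arise in robust least squares (El Ghaoui and Lebret, 1997) and in norm-constrained portfolios (DeMiguel et al., 2009). Volatility plus a norm arises in distributionally robust selection (Blanchet et al., 2022). To our knowledge, the exact minimax constants below, and the penalty levels attaining them, are new.

### 2.3 Regression and aggregation

Variance minimisation is a least-squares problem, and its long-only version is a form of convex aggregation. At $\kappa=4$ our long-only rate is the classical one of Tsybakov (2003). Tajdini et al. (2026) obtain the optimal parametric rate for well-specified regression with infinite-variance noise and covariates having four moments. Here no linear model is assumed, and all assets may lack fourth moments.

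Our statistical lower bound hides the signal in a rare event, following Devroye et al. (2016) and Cherapanamjeri et al. (2022). An exponent of the same algebraic form as ours occurs for squared gradient norms in heavy-tailed nonconvex optimisation (Zhang et al., 2020).

## 3 Setup and regret

Let $p\ge2$, $\Sigma\succ0$ and $\mathcal W=\{x\in\mathbb R^p:\mathbf 1^\top x=1\}$. A *mandate* is a proper closed convex function $g$ whose domain lies in $\mathcal W$. Define

$$
f(x)=x^\top\Sigma x+g(x),\qquad w=\arg\min f,\qquad V=w^\top\Sigma w,\qquad \mathcal R(x)=f(x)-f(w).
$$

The GMVP corresponds to $g=0$ on $\mathcal W$. Other mandates encode position limits, short-sale bans, convex trading costs or a given expected-return term.

The estimate $\widehat\Sigma$ is symmetric, and $E=\widehat\Sigma-\Sigma$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $|x|_S=(x^\top Sx)^{1/2}$. The relevant curvature is

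$$
\lambda(\Sigma)=\min\{u^\top\Sigma u:\ \mathbf 1^\top u=0,\ \|u\|=1\}\ \ge\ \lambda_{\min}(\Sigma).
$$

The *ridge portfolio* $\widehat w_t$ minimises $x^\top(\widehat\Sigma+tI)x+g(x)$. It exists and is unique if $\lambda(\Sigma)+t>\|E\|$, because the objective is then strongly convex on $\mathcal W$. The plug-in portfolio is $\widehat w_0$.

A *rule* selects a portfolio from $\widehat\Sigma$, $g$ and the parameters of the assumed error bound. Rules may be randomised, in which case we use expected regret. The letters $c,C,C_1$ denote positive absolute constants.

## 4 The optimal regret bound

**Lemma 4.1 (Optimality conditions).**

(i) *For the GMVP, $\mathcal R(x)=|x-w|_\Sigma^2=x^\top\Sigma(x-w)$ for all $x\in\mathcal W$.*

(ii) *Let $S$ be symmetric, $q$ a seminorm and $\eta\ge0$. If $x$ minimises $z^\top Sz+\eta q(z)^2+g(z)$, then every $y\in\operatorname{dom}g$ satisfies*

$$
g(x)-g(y)\le-2x^\top S(x-y)+2\eta\,q(x)\big(q(y)-q(x)\big).
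$$

*Proof.* Part (i) is Fonseca's identity. It holds because $\Sigma w$ is parallel to $\mathbf 1$, so that $w^\top\Sigma(x-w)=0$. For (ii), compare $x$ with $x+s(y-x)$, bound $q$ and $g$ there by convexity, divide by $s$, and let $s\downarrow0$. ∎

**Theorem 4.2 (Exact minimax bound).** *Let $\varepsilon>0$ and $\lambda\ge0$. Assume $\|E\|\le\varepsilon$ and $\lambda(\Sigma)\ge\lambda$. Put*

$$
\mu=\max(\lambda,\varepsilon),\qquad \Phi=\frac{\mu\varepsilon^2}{\mu^2+\varepsilon^2},\qquad \Psi=\frac{\sqrt{\lambda^2+4\varepsilon^2}-\lambda}{2}.
$$

(a) *(GMVP.) With $t=\varepsilon^2/\mu$,*

$$\mathcal R(\widehat w_t)\le\Phi\,\|w\|^2.$$

(b) *(Any mandate.) With $t=\Psi$,*

$$\mathcal R(\widehat w_t)\le\min_y\big\{\mathcal R(y)+\Psi\|y\|^2\big\}\le\Psi\,\|w\|^2.$$

(c) *(Optimality.) For every $p,\lambda,\varepsilon$, no rule guarantees a coefficient of $\|w\|^2$ smaller than $\Phi$ for the GMVP. No rule guarantees one smaller than $\Psi$ for all box constraints.*

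(d) *(Plug-in GMVP.) If $\lambda>\varepsilon$, the best coefficient for $\widehat w_0$ is $\lambda\varepsilon^2/(\lambda-\varepsilon)^2$. If $\lambda\le\varepsilon$, no finite coefficient is valid, even when $\widehat\Sigma\succ0$.*

*Proof.* Both ridge levels satisfy $\lambda(\Sigma)+t>\varepsilon$, so the ridge portfolios exist.

**(a)** Put $x=\widehat w_t$, $\delta=x-w$, $a=\|x\|$ and $b=\|\delta\|$. Stationarity gives $x^\top(\widehat\Sigma+tI)\delta=0$. Also $2x^\top\delta=a^2+b^2-\|w\|^2$. By Lemma 4.1(i),

$$
\mathcal R(x)=-x^\top(E+tI)\delta\le\varepsilon ab+\frac t2\big(\|w\|^2-a^2-b^2\big). \tag{2}
$$

Maximising over $a$ yields

$$
2\mathcal R(x)\le t\|w\|^2+(\varepsilon^2/t-t)\,b^2.
$$

If $\lambda\le\varepsilon$, then $t=\varepsilon$ and this is the claim. Otherwise $t=\varepsilon^2/\lambda$ and $b^2\le\mathcal R(x)/\lambda$. Hence $(1+\varepsilon^2/\lambda^2)\mathcal R(x)\le t\|w\|^2$, as required.

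**(b)** Fix $y\in\operatorname{dom}g$ and use the same notation with $\delta=x-y$. We have $x^\top\Sigma x-y^\top\Sigma y=2x^\top\Sigma\delta-|\delta|_\Sigma^2$. Lemma 4.1(ii), with $S=\widehat\Sigma+tI$ and $\eta=0$, gives

$$
\begin{aligned}
f(x)-f(y)&\le-2x^\top(E+tI)\delta-|\delta|_\Sigma^2\\
&\le t\|y\|^2-\big(ta^2-2\varepsilon ab+(t+\lambda)b^2\big).
\end{aligned}
$$

The last bracket is a perfect square because $\Psi(\Psi+\lambda)=\varepsilon^2$.

**(c)** Let $u_0=\mathbf 1/\sqrt p$ and $u_1=(1,-1,0,\dots,0)^\top/\sqrt2$. For $\nu>0$ and $M>\varepsilon^2/\nu$, set

$$
\widehat\Sigma=Mu_0u_0^\top+\nu(I-u_0u_0^\top),\qquad
\Sigma_\pm=\widehat\Sigma\mp\varepsilon(u_0u_1^\top+u_1u_0^\top). \tag{3}
$$

Both $\Sigma_\pm$ are positive definite, lie at distance $\varepsilon$ from $\widehat\Sigma$, and have $\lambda(\Sigma_\pm)=\nu$. A rule receives the same input in the two cases. Write $x\in\mathcal W$ as $(u_0+su_1+z)/\sqrt p$ with $z\perp u_0,u_1$. Then

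$$
p\,x^\top\Sigma_\pm x=M\mp2\varepsilon s+\nu(s^2+\|z\|^2).
$$

The average of the two variances is therefore at least $M/p$, whatever $x$ is.

For the GMVP take $\nu=\mu$. The optima have $s=\pm\varepsilon/\mu$ and $z=0$, so $p\|w\|^2=1+\varepsilon^2/\mu^2$. The average regret is at least $\varepsilon^2/(p\mu)=\Phi\|w\|^2$.

For the second claim put $r=\Psi/\varepsilon$ and impose $|x_j-1/p|\le r/\sqrt{2p}$ for all $j$. This forces $|s|\le r$ and permits $s=\pm r$, $z=0$. If $\lambda<\nu\le\lambda+\Psi$, then $r\le\varepsilon/\nu$, so these two points are the optima. The average regret is at least $(2\varepsilon r-\nu r^2)/p$. As $\nu\downarrow\lambda$, this tends to $\Psi(1+r^2)/p=\Psi\|w\|^2$.

**(d)** Suppose $\lambda>\varepsilon$. With $t=0$, (2) gives $\mathcal R\le\varepsilon(\|w\|+b)b$. Substituting $b\le\sqrt{\mathcal R/\lambda}$ proves the upper bound.

For sharpness, take $\Sigma=\Sigma_+$ from (3) with $\nu=\lambda$ and with $\varepsilon$ replaced by $\lambda h$. Use the estimate $\Sigma-\varepsilon u_1u_1^\top$, and choose $M$ large enough that both matrices are positive definite. The true optimum has $s=h$, while the plug-in has $s=\lambda h/(\lambda-\varepsilon)$. Thus

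$$
\frac{\mathcal R(\widehat w_0)}{\|w\|^2}=\frac{h^2}{1+h^2}\cdot\frac{\lambda\varepsilon^2}{(\lambda-\varepsilon)^2},
$$

and we let $h\to\infty$.

If $\lambda\le\varepsilon$, fix any $x\in\mathcal W$. Take $\Sigma=\varepsilon I$ and $\widehat\Sigma=\varepsilon\big(I-(1-\tau)xx^\top/\|x\|^2\big)$ with $0<\tau<1$. Then $\widehat\Sigma^{-1}\mathbf 1$ is proportional to $\mathbf 1+(\tau^{-1}-1)x/\|x\|^2$, so $\widehat w_0\to x$ as $\tau\downarrow0$. The limiting regret $\varepsilon(\|x\|^2-1/p)$ can be arbitrarily large. ∎

**Remark 1.** Both $\Phi$ and $\Psi$ are at most $\min(\varepsilon,\varepsilon^2/\lambda)$. With $\lambda=\lambda_{\min}(\Sigma)$, the ridge rules therefore satisfy the correctly scaled form of (1), namely $\mathcal R\le\|w\|^2\varepsilon^2\operatorname{cond}(\Sigma)/\|\Sigma\|$. They also satisfy a bound with no conditioning factor.

If $\lambda(\Sigma)$ is unknown, use $\lambda=(\lambda(\widehat\Sigma)-\varepsilon)_+$, which lies in $[\lambda(\Sigma)-2\varepsilon,\lambda(\Sigma)]$. The functions $\varepsilon^2/\Phi\ge2\varepsilon$ and $\varepsilon^2/\Psi\ge\varepsilon$ are 1-Lipschitz in $\lambda$. This choice therefore costs at most a factor of two in (a) and three in (b).

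## 5 The geometry behind the bound

Theorem 4.2(c) uses specially chosen matrices. We first show that the finer bound in part (b) is nearly optimal at every $\Sigma$. For the GMVP define

$$
D(t)=\min_{y\in\mathcal W}\{\mathcal R(y)+t\|y\|^2\},\qquad
\omega=\inf_{x\in\mathcal W}\ \sup_{\Sigma\preceq\Sigma'\preceq\Sigma+2\varepsilon I}\mathcal R_{\Sigma'}(x),
$$

where $\mathcal R_{\Sigma'}$ is regret under $\Sigma'$. Thus $\omega$ is the best guarantee available to an investor who receives the $\varepsilon$-accurate estimate $\Sigma+\varepsilon I$.

**Proposition 5.1 (Local optimality).** *For every $\Sigma\succ0$ and $\varepsilon>0$, with $\lambda=\lambda(\Sigma)$, we have $D(\Psi)\le4\omega$. Hence $\mathcal R(\widehat w_\Psi)\le4\omega$ whenever $\|E\|\le\varepsilon$.*

*Proof.* Let $y$ be the GMVP of $S=\Sigma+\varepsilon I$. For symmetric $F$ with $\|F\|\le\varepsilon$, the sum $\mathcal R_{S+F}+\mathcal R_{S-F}$ is minimised at $y$. Therefore

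$$
2\omega\ge\mathcal R_{S+F}(y)+\mathcal R_{S-F}(y).
$$

The choice $F=\varepsilon I$ gives $\mathcal R(y)\le2\omega$.

Next let $u$ attain $\lambda(\Sigma)$, and let $F/\varepsilon$ be the reflection taking $y/\|y\|$ to $u$. Since $u^\top Sy=0$, minimising along $y+\mathbb Ru$ shows that

$$
\mathcal R_{S\pm F}(y)\ge\frac{\varepsilon^2\|y\|^2}{\lambda+\varepsilon\pm u^\top Fu}.
$$

By convexity of the reciprocal, $\omega\ge\varepsilon^2\|y\|^2/(\lambda+\varepsilon)$. Consequently $D(\varepsilon)=\mathcal R(y)+\varepsilon\|y\|^2\le\omega(\lambda+3\varepsilon)/\varepsilon$.

Diagonalise the quadratic form of $\Sigma$ on $\mathbf 1^\perp$, with eigenvalues $a_j\ge\lambda$. Let $b_j$ be the coordinates of $w-\mathbf 1/p$ in that basis. Then

$$
D(t)=\frac tp+\sum_j\frac{ta_j}{t+a_j}\,b_j^2.
$$

Put $r=\Psi/\varepsilon\in(0,1]$. Comparing term by term, and using $\lambda=\varepsilon(1/r-r)$, we get

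$$
D(\Psi)\le\frac\Psi\varepsilon\cdot\frac{\lambda+\varepsilon}{\lambda+\Psi}\,D(\varepsilon)
\le(1+r-r^2)(1+3r-r^2)\,\omega\le\tfrac{15}4\,\omega.\qquad∎
$$

Further progress needs more information than the size of $\|E\|$. Statistical errors tend to be small in directions of small variance, and the next theorem uses this.

**Theorem 5.2 (Partly relative errors).** *Let $\widehat\Sigma\succeq0$, let $N$ be a seminorm, and put $q(x)=|x|_{\widehat\Sigma}+N(x)$. Suppose that, for some $0<\eta\le1/4$,*

$$
|u^\top Ev|\le\eta\,q(u)\,q(v)\qquad\text{for all }u,v\in\mathbb R^p. \tag{4}
$$

(a) *(Upper bound.) Let $\widetilde w$ minimise $x^\top\widehat\Sigma x+\eta q(x)^2+g(x)$. For every mandate and every $y\in\operatorname{dom}g$, with $Q=|y|_\Sigma+N(y)$,*

$$
\mathcal R(\widetilde w)\le\mathcal R(y)+10\,\eta\,Q\,N(y)+48\,\eta^2Q^2.
$$

*In particular, $\mathcal R(\widetilde w)\le C\big(\eta^2V+N(w)^2\big)$.*

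(b) *(Optimality.) Fix $V>0$ and $\rho\ge0$, and put $Q=\sqrt V+\rho$. Every rule has regret at least $(\eta Q\rho+\eta^2Q^2)/12$ on some GMVP problem that satisfies (4), has minimum variance $V$, and has $N(w)=\rho$.*

*Proof.* **(a)** By (4), the objective is at least $f$, so a minimiser $x=\widetilde w$ exists. Put

$$
\delta=x-y,\quad a=q(x),\quad b=q(y),\quad h=|\delta|_{\widehat\Sigma},\quad \rho=N(y),\quad m=h+\rho.
$$

We have $x^\top\Sigma x-y^\top\Sigma y=2x^\top\widehat\Sigma\delta-h^2-(x+y)^\top E\delta$. Lemma 4.1(ii) and (4) give

$$
f(x)-f(y)\le2\eta a(b-a)-h^2+\eta(a+b)\,q(\delta).
$$

By the triangle inequality, $N(x)=a-|x|_{\widehat\Sigma}\le a-b+m$. Hence $q(\delta)\le h+N(x)+\rho\le a-b+2m$, and

$$
\begin{aligned}
f(x)-f(y)&\le-\eta(a-b)^2+2\eta(a-b)m+4\eta bm-h^2\\
&\le\eta m^2+4\eta bm-h^2\\
&=\eta\rho(\rho+4b)+2\eta(\rho+2b)h-(1-\eta)h^2\\
&\le5\eta b\rho+12\eta^2b^2.
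\end{aligned}
$$

The last step maximises over $h$ and uses $\rho\le b$ and $\eta\le1/4$. Finally, (4) implies $|y|_{\widehat\Sigma}\le|y|_\Sigma+\sqrt\eta\,b$, so $b\le2Q$.

**(b)** Use (3) with $p=2$, $\nu=\varepsilon$ and $M=2V+\varepsilon$, where $\varepsilon=\max(\eta^2Q^2/4,\ \eta Q\rho/2)$. Take $N=\rho\|\cdot\|$. Both optima have norm one and variance $V$.

In the basis $u_0,u_1$ we have $q(x)\ge Q|x_0|$ and $q(x)\ge(\sqrt\varepsilon+\rho)|x_1|$. Also $|x^\top Ey|=\varepsilon|x_0y_1+x_1y_0|$. Since $2\varepsilon\le\eta Q(\sqrt\varepsilon+\rho)$, condition (4) holds. As in Theorem 4.2(c), the average regret is at least $\varepsilon/2\ge(\eta Q\rho+\eta^2Q^2)/12$. ∎

## 6 Application: heavy-tailed returns

### 6.1 Model and estimator

Let $X_1,\dots,X_n$ be i.i.d. with unknown mean and covariance $\Sigma\succ0$. Fix $\kappa\in(2,4]$ and assume

$$
\big(\mathbb E|u^\top(X-\mathbb EX)|^\kappa\big)^{1/\kappa}\le L\,|u|_\Sigma\qquad\text{for all }u. \tag{5}
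$$

Write $\alpha=1-2/\kappa$. The vectors $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$ are centred, have covariance $\Sigma$, and satisfy (5) with constant $\sqrt2L$.

Choose an integer $k\ge10$ and put

$$
\zeta=1500L^2(k/n)^\alpha,\qquad \eta=6\zeta.
$$

Assume $\eta\le1/4$, which forces $n\ge64k$. From the $Y_i$ form $B=32k$ disjoint blocks of size $m=\lfloor n/(64k)\rfloor$, with empirical second-moment matrices $S_1,\dots,S_B$. Let $\widehat v(u)$ be a median of the numbers $u^\top S_bu$. Say that a matrix $S\succeq0$ *fits* $u$ if

$$
|u^\top Su-\widehat v(u)|\le\zeta\,u^\top Su.
$$

We select $\widehat\Sigma\succeq0$ and $N$ in one of three ways.

- **(I)** Require $k\ge C_1p$. Choose $\widehat\Sigma$ to fit every $u$, and set $N=0$.
- **(II)** Choose $\widehat\Sigma$ to fit all $u$ outside a set of standard Gaussian measure at most $e^{-k}$. Set $N(x)^2=8\operatorname{tr}(\widehat\Sigma)\|x\|^2/k$.
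- **(III)** For an integer $2\le s\le p$, require $k\ge3s\log(ep/s)$. Choose $\widehat\Sigma$ to fit every $u\in\mathbb Z^p$ with $\|u\|_1\le s$. Set $N(x)^2=4\max_j\widehat\Sigma_{jj}\,\|x\|_1^2/s$.

The portfolio is $\widetilde w$ from Theorem 5.2. If no suitable matrix exists, return any feasible portfolio.

### 6.2 Regret rate

**Theorem 6.1 (Heavy-tail regret bound).** *In each of the three cases, with probability at least $1-e^{-k}$, simultaneously for all mandates,*

$$
\mathcal R(\widetilde w)\le C\Big[L^4V\,(k/n)^{2\alpha}+\Gamma\Big],\qquad
\Gamma=\begin{cases}0&\text{in (I)},\\ \operatorname{tr}(\Sigma)\,\|w\|^2/k&\text{in (II)},\\ \max_j\Sigma_{jj}\,\|w\|_1^2/s&\text{in (III)}.\end{cases}
$$

*This remains true if an adversary replaces up to $k$ observations.*

*Proof.* **Step 1: one direction.** Let $r=\kappa/2\in(1,2]$. The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum_i W_i|^r\le2\sum_i\mathbb E|W_i|^r$ for independent centred $W_i$. For the uncorrupted blocks it gives

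$$
\big(\mathbb E|u^\top(S_b-\Sigma)u|^r\big)^{1/r}\le8L^2m^{-\alpha}|u|_\Sigma^2\le\zeta|u|_\Sigma^2/16.
$$

Call a block *bad* for $u$ if $|u^\top(S_b-\Sigma)u|>\zeta|u|_\Sigma^2$ before corruption. This has probability at most $1/16$.

Call $u$ *reliable* if fewer than $B/4$ blocks are bad for it. By Hoeffding's inequality, a fixed $u$ is unreliable with probability at most $e^{-2B(3/16)^2}\le e^{-2k}$. The adversary affects fewer than $B/4$ blocks, so $\Sigma$ fits every reliable $u$.

**Step 2: $\Sigma$ is itself a permitted choice, with probability at least $1-e^{-k}$.** In (II), apply Fubini's theorem and Markov's inequality to the Gaussian measure of the unreliable set. In (III), take a union bound over at most $\binom{2p+s}{s}\le(3ep/s)^s\le e^k$ vectors.

For (I) we use two standard facts. A family of sets with $p$ real parameters, defined by a Boolean combination of boundedly many polynomial inequalities of bounded degree, has VC dimension $O(p)$ (Goldberg and Jerrum, 1995). For a family of VC dimension $d$, the expected uniform deviation of empirical frequencies from $B$ samples is at most $C\sqrt{d/B}$ (Vershynin, 2018, Theorem 8.3.23).

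Badness is defined by two such inequalities in $(u,S_b)$. If $C_1$ is large enough, the expected supremum over $u$ of the fraction of bad blocks is therefore below $1/8$. By the bounded-differences inequality, this supremum reaches $1/4$ with probability at most $e^{-B/32}=e^{-k}$.

**Step 3: extension to all directions.** Work on the event of Step 2. If both $\Sigma$ and $\widehat\Sigma$ fit $u$, then $|u|_\Sigma^2$ and $|u|_{\widehat\Sigma}^2$ are within a factor of two, and

$$
|u^\top Eu|\le3\zeta\,|u|_{\widehat\Sigma}^2. \tag{6}
$$

We claim that $N(w)^2\le24\Gamma$ and that

$$
|x^\top Ex|\le3\zeta\big(|x|_{\widehat\Sigma}^2+N(x)^2\big)\qquad\text{for all }x. \tag{7}
$$

Case (I) is immediate.

In (II), let $G$ be standard Gaussian, and let $\mathcal B$ be the set of vectors that one of the two matrices fails to fit. Then $\mathbb P(G\in\mathcal B)\le2e^{-k}$. By homogeneity, assume $\|x\|^2=k/2$. A change of measure and Cauchy–Schwarz give

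$$
\mathbb P(G\pm x\in\mathcal B)\le(2e^{-k})^{1/2}e^{\|x\|^2/2}<1/8.
$$

Also $|G|_{\widehat\Sigma}^2\le2\operatorname{tr}\widehat\Sigma$ with probability at least $1/2$. So there is a $z$ with $|z|_{\widehat\Sigma}^2\le2\operatorname{tr}\widehat\Sigma$ such that $z$, $z+x$ and $z-x$ all avoid $\mathcal B$. Apply (6) to the three terms of

$$
2x^\top Ex=(z+x)^\top E(z+x)+(z-x)^\top E(z-x)-2z^\top Ez.
$$

This gives $|x^\top Ex|\le3\zeta(|x|_{\widehat\Sigma}^2+2|z|_{\widehat\Sigma}^2)$, and (7) follows. Next split $\mathbb E|G|_{\widehat\Sigma}^2$ according to whether $G\in\mathcal B$. Since $\mathbb E|G|_{\widehat\Sigma}^4\le3(\operatorname{tr}\widehat\Sigma)^2$, we obtain

$$
\operatorname{tr}\widehat\Sigma\le2\operatorname{tr}\Sigma+(6e^{-k})^{1/2}\operatorname{tr}\widehat\Sigma.
$$

Hence $\operatorname{tr}\widehat\Sigma\le3\operatorname{tr}\Sigma$ and $N(w)^2\le24\Gamma$.

In (III), assume $\|x\|_1=1$. Let $U$ be the sum of $s$ independent vectors, each equal to $\operatorname{sign}(x_j)$ times the $j$th coordinate vector with probability $|x_j|$. For every symmetric $M$,

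$$
\mathbb E\,U^\top MU=s(s-1)\,x^\top Mx+s\sum_j|x_j|M_{jj}.
$$

Inequality (6) holds for $U$ and for each coordinate vector. Taking expectations gives

$$
|x^\top Ex|\le3\zeta\Big(|x|_{\widehat\Sigma}^2+\frac{2\max_j\widehat\Sigma_{jj}}{s-1}\Big),
$$

which implies (7). Moreover $\widehat\Sigma_{jj}\le2\Sigma_{jj}$, so $N(w)^2\le8\Gamma$.

**Step 4: regret.** By (7), $|x^\top Ex|\le3\zeta q(x)^2$. As $\Sigma\succ0$, this also shows that $q$ is a norm. If $q(u)=q(v)=1$, polarisation gives

$$
4|u^\top Ev|\le3\zeta\big(q(u+v)^2+q(u-v)^2\big)\le24\zeta.
$$

Thus (4) holds with $\eta=6\zeta$, and Theorem 5.2(a) completes the proof. ∎

### 6.3 The minimax boundary

For a class of laws, let $\mathfrak M$ be the infimum of those $r$ for which some estimator satisfies $\mathbb P(\mathcal R>r)\le1/10$ under every law in the class. Here the data are uncorrupted.

**Theorem 6.2 (Minimax regret).** *Let $\kappa\in(2,4]$ and $L\ge3$. Consider laws satisfying (5) in either of the following problems.*

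(a) *(GMVP.) The laws satisfy $V\le1$ and $\|w\|^2\operatorname{tr}\Sigma\le A$, where $A\ge1$. Put*

$$
\psi=\min\Big\{(p/n)^{\frac{2\kappa-4}{\kappa}},\ (A/n)^{\frac{2\kappa-4}{3\kappa-4}}\Big\}.
$$

(b) *(Long-only.) Portfolios lie in the simplex, and the laws satisfy $\max_j\Sigma_{jj}\le1$. Put*

$$
\psi=\max_{s\in\{1,\dots,p\}}\min\Big\{\frac1s,\ \Big(\frac{s\log(ep/s)}n\Big)^{\frac{2\kappa-4}\kappa}\Big\}.
$$

*In both problems, if $\psi\le cL^{-4}$, then $c\,\psi\le\mathfrak M\le CL^4\psi$.*

For $p\ge n$, the two terms in (b) cross at some $s\le\sqrt n+1$, where $\log(ep/s)\asymp\log p$. The long-only rate is then $(\log p/n)^{(2\kappa-4)/(3\kappa-4)}$.

*Proof.* **Upper bounds.** In (a), put $d_*=(An^{2\alpha})^{1/(1+2\alpha)}\ge1$. Then $A/d_*=(d_*/n)^{2\alpha}$ and $\psi=(\min(p,d_*)/n)^{2\alpha}$. If $p\le d_*$, use (I) with $k=\lceil C_1p\rceil$. Otherwise use (II) with $k=\lceil10d_*\rceil$.

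In (b), we have $V\le1$ and $\|w\|_1=1$. Put $\phi(s)=(s\log(ep/s)/n)^{2\alpha}$. If $\phi(p)\le1/p$, then $\psi=\phi(p)$ and we use (I). Otherwise let $s$ be the least integer with $\phi(s)>1/s$. Then $1/s\le\psi<1$, so $s\ge2$ and $\phi(s)\le2\phi(s-1)\le2\psi$. Use (III) with $k=\lceil10s\log(ep/s)\rceil$.

In every case $(k/n)^{2\alpha}\le C\psi$ and $\Gamma\le\psi$. The assumption on $\psi$ ensures $\eta\le1/4$, so Theorem 6.1 applies.

**A packing.** Fix integers $1\le s\le d\le p-1$ and put $\ell=s\log(ed/s)$. There is a set $\Omega\subset\{0,1\}^d$ whose members have at most $s$ ones and mutual Hamming distances above $s/16$, with $\log|\Omega|\ge\ell/6$.

To construct it, form $s$ groups of $\lfloor d/s\rfloor$ coordinates and allow at most one nonzero entry per group. These vectors are words of length $s$ over $J=\lfloor d/s\rfloor+1\ge2$ symbols. A ball of radius $s/16$ contains at most $(16eJ)^{s/16}\le J^{7s/16}$ words. Greedy selection gives $|\Omega|\ge J^{s/2}$, and $J^3\ge ed/s$. Pad the vectors with zeros to length $p-1$.

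**A family of laws.** Put $\pi=\min(1,\ell/n)/24$ and $\chi=1-\pi+\pi^\alpha\in[1,2]$. Fix $0<h\le\pi^\alpha/2$. For $v\in\Omega$, set $\beta=hv/\sqrt s$ and $\theta=\chi\pi^{-\alpha}\beta$, so that $\|\theta\|\le1$.

Take independent $\iota\sim\mathrm{Bernoulli}(\pi)$, $G\sim\mathcal N(0,I_{p-1})$ and $\xi\sim\mathcal N(0,1)$. Let $H$ be a $p\times(p-1)$ matrix with $[H,\mathbf 1]$ invertible. Define

$$
Z=\pi^{-\iota/\kappa}G,\qquad T=\pi^{-\iota/\kappa}(\xi+\iota\,\theta^\top G),\qquad X=(HZ-T\mathbf 1)/4.
$$

For a unit vector $(a,b)$, the variable $aT+b^\top Z$ is centred Gaussian given $\iota$. Its conditional variance is $1$ when $\iota=0$, and at most $3\pi^{-2/\kappa}$ when $\iota=1$. Its variance is therefore at least $23/24$, and its $L_\kappa$ norm is at most $3^{1/4}(1+3^{\kappa/2})^{1/\kappa}\le2\cdot3^{1/4}$. Hence $\Sigma\succ0$ and (5) holds with $L=3$.

Direct calculation gives $\mathbb EZZ^\top=\chi I$, $\mathbb E\,TZ=\chi\beta$ and $\mathbb ET^2\le3$. The GMVP is thus the unique $w\in\mathcal W$ with $H^\top w=\beta$. It has $V\le3/16$, and

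$$
\mathcal R(x)=\chi\,\|H^\top x-\beta\|^2/16\qquad(x\in\mathcal W).
$$

**Testing.** Even if $\iota$ is observed, the Kullback–Leibler divergence between two of the $n$-sample laws is at most

$$
n\pi\|\theta-\theta'\|^2/2\le2n\pi\le\tfrac12\log|\Omega|.
$$

Birgé's inequality (Massart, 2007, Corollary 2.18) states that, among $M\ge2$ laws with pairwise divergences at most $K$, the smallest success probability of any test is at most $\max\{2e/(2e+1),\,K/\log M\}$. Every test therefore errs with probability above $1/10$ under some law in the family. Distinct vectors $\beta$ are at least $h/4$ apart. Choosing the $\beta$ nearest to $H^\top x$ turns any portfolio estimator into a test, so

$$
\mathfrak M\ge h^2/1024,
$$

provided the family lies in the class and its GMVPs are feasible.

**Parameters for (a).** Take $s=d=\min(p-1,\lfloor d_*\rfloor)$ and $h=\pi^\alpha/2$. Here $\ell=d<n$, and $c\psi\le h^2\le A/d$. Let $H$ have orthogonal columns spanning $\mathbf 1^\perp$. Give the first $d$ columns squared length $pA/d$, and the others length one. Then

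$$
\|w\|^2\le\frac1p+\frac{h^2d}{pA}\le\frac2p,\qquad 16\operatorname{tr}\Sigma\le2(pA+p)+3p\le7pA.
$$

The family therefore lies in the class.

**Parameters for (b).** Take $d=p-1$ and $h=\min(\pi^\alpha/2,\,s^{-1/2})$. Let $H$ consist of the first $p-1$ columns of the identity. Then $w=(\beta,\,1-\sum_j\beta_j)$ lies in the simplex, and $16\Sigma_{jj}\le10$. Since $\log(ep/s)\le2\log(ed/s)$, we have $h^2\ge c\min(1/s,\phi(s))$. Maximise over $s\le p-1$. The omitted term $s=p$ is at most twice the term $s=p-1$. ∎

**Remark 2 (The gain is a rate).** The construction for (b) with $p=2$ gives two laws that cannot be reliably distinguished and whose covariances differ by order $n^{-\alpha}$. No operator-norm or entrywise guarantee can therefore be of smaller order than $\varepsilon=n^{-\alpha}$.

Now take (3) with $p=2$, $M=1/2$ and $\nu=\varepsilon\le1/4$. Both matrices meet the covariance restrictions in (a) and (b), both optima are long-only, and the error is $\varepsilon$ in both norms. A rule that knows only this error bound must concede regret $\varepsilon/2$.

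Such guarantees thus stop at the exponent $(\kappa-2)/\kappa$. Theorem 6.2 attains $(2\kappa-4)/(3\kappa-4)$, which is larger exactly when $\kappa<4$.

### 6.4 A one-pass long-only rule

For $p\ge n$, the long-only rate can be reached in $O(np)$ operations by exponential weights with clipped gradients. Let $[z]_\tau$ denote $z$ clipped to $[-\tau,\tau]$. Put $m=\lfloor n/2\rfloor$, $\tau=(m/\log p)^{1/(3\kappa-4)}$ and $\gamma=\tau^{-\kappa}$. Start from $x_1=\mathbf 1/p$ and iterate on the simplex:

$$
h_t=[x_t^\top Y_t]_\tau\,Y_t,\qquad \ell_{tj}=[h_{tj}]_{1/\gamma},\qquad x_{t+1,j}\propto x_{tj}\,e^{-\gamma\ell_{tj}}.
$$

**Proposition 6.3.** *Under (5) and $\max_j\Sigma_{jj}\le1$, the average $\bar x=m^{-1}\sum_{t\le m}x_t$ has long-only regret satisfying*

$$
\mathbb E\,\mathcal R(\bar x)\le42L^8\,(\log p/m)^{\frac{2\kappa-4}{3\kappa-4}}.
$$

*Proof.* Put $K=(\sqrt2L)^\kappa\le4L^4$ and $v=K\tau^{4-\kappa}$. Let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_{t-1}$. We have $|x_t|_\Sigma\le1$, $[z]_\tau^2\le\tau^{4-\kappa}|z|^{\kappa-2}$ and $|z-[z]_\tau|\le\tau^{2-\kappa}|z|^{\kappa-1}$. Hölder's inequality gives

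$$
\mathbb E_th_{tj}^2\le v,\qquad |u^\top(\Sigma x_t-\mathbb E_th_t)|\le K\tau^{2-\kappa}|u|_\Sigma.
$$

The second clipping changes each coordinate mean by at most $\gamma v$. With $\delta_t=x_t-w$, so that $\|\delta_t\|_1\le2$, it follows that

$$
\mathcal R(x_t)=2\delta_t^\top\Sigma x_t-|\delta_t|_\Sigma^2\le2\,\mathbb E_t\delta_t^\top\ell_t+4\gamma v+K^2\tau^{4-2\kappa}.
$$

Telescope the potential $\log\sum_j\exp(-\gamma\sum_{i\le t}\ell_{ij})$, using $e^{-z}\le1-z+z^2$ for $|z|\le1$. This gives the standard bound

$$
\sum_t\delta_t^\top\ell_t\le\frac{\log p}\gamma+\gamma\sum_{t,j}x_{tj}\ell_{tj}^2.
$$

By convexity of $\mathcal R$,

$$
\mathbb E\,\mathcal R(\bar x)\le\frac{2\log p}{\gamma m}+6\gamma v+K^2\tau^{4-2\kappa}=(2+6K+K^2)\,\tau^{4-2\kappa}.\qquad∎
$$

## 7 Discussion and relation to prior work

**Comparison with the earlier rate.** Fonseca (2026) sketches the regret rate $n^{-2(\kappa-2)/\kappa}$ for a fixed dimension and a fixed covariance matrix. Theorem 6.2(a) shows that this exponent is minimax in fixed dimension. It also gives the optimal dependence on $p$ and removes the dependence on conditioning. The separation in Remark 2 concerns guarantees that are uniform over conditioning, so it is consistent with the fixed-matrix rate.

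**Practical implications.** Minimising worst-case variance over the operator-norm ball leads to the ridge level $\varepsilon$. Minimising worst-case normalised regret leads to a level of about $\varepsilon^2/\lambda$ when $\varepsilon\ll\lambda$, which is much less shrinkage.

**Limitations.** The deterministic rules need a valid error bound, and any expected-return term is treated as known. The statistical results assume i.i.d. returns, and their tuning depends on the class parameters. A Student law satisfies (5) only for $\kappa$ below its degrees of freedom. The numerical constants in Section 6 are not optimised, and we do not claim that the matrices in Section 6.1 can be computed in polynomial time. Our one efficient statistical procedure, Proposition 6.3, is analysed in expectation and without corruption.

## 8 Conclusion

An operator-norm guarantee yields a minimax regret coefficient of exactly $\Phi$ for the GMVP and $\Psi$ over convex mandates, and ridge rules attain both. Keeping track of the relative part of the error gives more. With fewer than four moments it produces a strictly faster conditioning-free rate, which is minimax for both the unconstrained and the long-only portfolio.
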